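\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title[Exact interpolation of relaxed trajectories]{Exact interpolation of relaxed trajectories of linear fractional impulsive control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A linear impulsive evolution equation of Hilfer fractional order $0<\mu<1$ in a Hilbert space, with a scalar control taking the values $\pm1$, is studied. The generator is self-adjoint and negative definite with compact resolvent, and the control excites infinitely many distinct eigenvalues $-\omega$. Relaxed trajectories are known to be limits of ordinary ones. It is shown that the approximation can be made exact at the impulse instants and at the final time, for every continuous relaxed control, if and only if $\sum\omega^{-1/(2-\mu)}<\infty$ and $1/\mu$ is not an integer. When the series converges and $\mu=1/q$, the speed at which the relaxed control may approach $\pm1$ has the sharp flatness exponent $1/(2(q-1))$. For every order, some measurable relaxed control cannot be matched. Finally, a point-constrained problem for the one-dimensional fractional heat equation is given whose original and relaxed infima differ precisely for $\mu=\frac12,\frac13,\frac14,\ldots$.
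\end{abstract}
\maketitle

\section{Introduction}

An optimal control problem without convexity need not have a solution, and the usual remedy, due to Warga \cite{Warga}, is to admit measure-valued controls. The enlarged problem is useful to the extent that its trajectories can be reproduced by ordinary controls. In general they can only be approximated, and approximation is not enough when the state is prescribed at some instants. For linear systems in finite dimension, Neustadt \cite{Neustadt} showed by means of Lyapunov's convexity theorem that every relaxed terminal state is reached exactly by an ordinary control. In infinite dimension Lyapunov's theorem may fail, and Knowles \cite{Knowles} characterized the vector measures for which it holds. It does hold for the classical heat equation on an interval with a scalar control (see Remark \ref{rem:classical}).

For fractional systems, relaxation has been studied in its approximate form, for instance by Liu \textit{et al.} \cite{Liu}. Raghavan and Sukavanam \cite{RS} treated impulsive systems with the Hilfer derivative. By their Theorem 5.2 every relaxed trajectory lies within any distance $\epsilon>0$ of an ordinary one, and from this they infer that the unconstrained original and relaxed problems have the same infimum. Exact steering of fractional systems meets obstructions caused by the memory. L\"u and Zuazua \cite{LZ} proved that such systems cannot be controlled to rest, and Chorfi \textit{et al.} \cite{CEM} recently disproved terminal null controllability of the fractional heat equation by localized controls bounded in time. These works do not decide whether a state that \emph{is} reached by a relaxed control is reached by an ordinary one.

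The present work determines how far the approximation theorem of \cite{RS} can be improved in this direction, for linear systems with a negative definite self-adjoint generator with compact resolvent and a scalar two-valued control that excites infinitely many distinct eigenvalues $-\omega$. The ordinary trajectory is required to approximate the relaxed one and also to coincide with it at all impulse instants and at the final time. This can be achieved for every continuous relaxed control if and only if
\[
\sum_{\omega}\omega^{-1/(2-\mu)}<\infty\qquad\text{and}\qquad \mu\notin\Big\{\frac12,\frac13,\frac14,\ldots\Big\}.
\]
Thus for the heat equation on an interval the improvement holds for the orders $0.49$ and $0.51$, and fails for the order $0.5$. If the series converges and $\mu=1/q$, the relaxed control $1-\exp(-(T-t)^{-\gamma})$ can be matched exactly when $0<\gamma<1/(2(q-1))$, and for no larger $\gamma$. For no order $\mu<1$ does the improvement extend to all measurable relaxed controls.

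The series above is classical. It is the completeness condition for systems of Mittag-Leffler functions on a half-line, studied by Dzhrbashyan \cite{Dzh}. Akopyan and Khachatryan \cite{AK} described the closed span in weighted $L^2$ spaces in the incomplete case, extending the theory of Clarkson, Erd\H{o}s and Schwartz for exponentials (see \cite{BE}). Theorem \ref{thm:div} below is essentially the classical completeness argument, and Section \ref{sec:compact} follows the pattern of that theory, with $L^1$ norms whose weights may vanish to infinite order. The orders $1/q$ appear in the work of Simon \cite{Simon}, who proved that they are the only $\mu\in(0,1)$ for which the kernel $(x^2+2xy\cos\mu\pi+y^2)^{-1}$ is totally positive. The sign property in Lemma \ref{lem:moments} is an elementary relative of this fact. The jump of a Laplace transform across the negative axis was used by Janno and Kian \cite{JK} to recover sources that vanish near the final time. The new results are the exact matching at the orders other than $1/q$, its failure at the orders $1/q$, and the sharp threshold there.

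The paper is arranged in the following way. Section 2 sets up the problem and states the main theorem, and Section 3 collects the tools. Section 4 contains the negative results and Section 5 the positive ones, including a relaxation theorem with point constraints. Section 6 applies them to the fractional heat equation.

\section{Problem formulation}

Let $J=[0,T]$ and $0=t_0<t_1<\dots<t_{n+1}=T$, where $n\ge0$. Let $0<\mu<1$, $0\le\nu\le1$ and $\lambda=\mu+\nu-\mu\nu$. The original system is
\begin{equation}\label{eq:system}
\left\{
\begin{array}{l}
D_{0+}^{\mu,\nu}x(t)=Ax(t)+u(t)\,b,\quad t\in J,\ t\ne t_k,\\[2pt]
I_{0+}^{1-\lambda}[x(t)]_{t=0}=x_0,\\[2pt]
\Delta I_{t_k}^{1-\lambda}x(t_k)=\phi_k(x(t_k^-)),\quad k=1,\dots,n,
\end{array}\right.
\end{equation}
where $D_{0+}^{\mu,\nu}$ is the Hilfer derivative and $u(t)\in\Lambda=\{-1,1\}$. The initial value $x_0\in E$ and the maps $\phi_k:E\to E$ are arbitrary. The following is assumed throughout.

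\begin{hypothesis}[$H(A)$]
$E$ is a real Hilbert space, and $A$ is self-adjoint and negative definite with compact resolvent. The vector $b\in E$ has a nonzero component in infinitely many eigenspaces of $A$.
\end{hypothesis}

Thus $b=\sum_{\omega\in\Sigma}b_\omega$ with $Ab_\omega=-\omega b_\omega$ and $b_\omega\ne0$, where $\Sigma\subset(0,\infty)$ is an infinite set with no finite accumulation point. If the $\phi_k$ have small Lipschitz constants, \eqref{eq:system} belongs to the class considered in \cite{RS}.

The set $U_o$ of \emph{ordinary} controls consists of the measurable maps $J\to\{-1,1\}$. A probability measure on $\Lambda$ is determined by its mean, so the set $U_r$ of \emph{relaxed} controls is identified with the closed unit ball of $L^\infty(J)$, with the weak$^*$ topology. As in \cite{RS}, the trajectory of $v\in U_r$ is the mild solution
\begin{equation}\label{eq:mild}
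\begin{aligned}
x(t,v)=S_{\mu,\nu}(t)x_0&+\sum_{0<t_k<t}S_{\mu,\nu}(t-t_k)\phi_k(x(t_k^-,v))\\
&+\int_0^t(t-s)^{\mu-1}P_\mu(t-s)b\,v(s)\,ds .
\end{aligned}
\end{equation}
Under $H(A)$ one has $P_\mu(t)=E_{\mu,\mu}(t^\mu A)$ and $S_{\mu,\nu}(t)=t^{\lambda-1}E_{\mu,\lambda}(t^\mu A)$, where $E_{\mu,\lambda}(z)=\sum_{j\ge0}z^j/\Gamma(j\mu+\lambda)$. Formula \eqref{eq:mild} defines $x(\cdot,v)$ successively on the intervals $(t_{k-1},t_k]$, and $x(t_k^-,v)=x(t_k,v)$.

\begin{definition}
Two controls $u,v\in U_r$ are \emph{equivalent} if $x(t_k,u)=x(t_k,v)$ for $k=1,\dots,n+1$. A control $v\in U_r$ is \emph{realizable} if it is the weak$^*$ limit of a sequence of ordinary controls equivalent to it. It is \emph{rigid} if no other element of $U_r$ is equivalent to it.
\end{definition}

By Lemma \ref{lem:null} below, the trajectory of a realizable control is a uniform limit of ordinary trajectories that interpolate it at $t_1,\dots,t_{n+1}$. The trajectory of a rigid control $v\notin U_o$ is interpolated by no ordinary trajectory at all. Put
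\[
\beta=\frac1{2-\mu}\in\Big(\frac12,1\Big).
\]
The next hypothesis is assumed only where this is stated.

\begin{hypothesis}[$H(\Sigma)$]
$\sum_{\omega\in\Sigma}\omega^{-\beta}<\infty$.
\end{hypothesis}

\begin{theorem}\label{thm:main}
Under $H(A)$ the following are equivalent.
\begin{enumerate}[\rm(a)]
\item Every relaxed control that has left limits at $t_1,\dots,t_{n+1}$ is realizable.
\item Every relaxed control of class $C^\infty$ is equivalent to some ordinary control.
\item $H(\Sigma)$ holds and $1/\mu$ is not an integer.
\end{enumerate}
\end{theorem}

\section{Basic definitions and tools}

Powers of complex numbers are principal, and $C$ denotes a constant that may change from line to line. For $s>0$ let
\[
e_z(s)=s^{\mu-1}E_{\mu,\mu}(-zs^\mu).
\]
The following formulas are standard \cite{GKMR,Podlubny}. For $z>0$,
\begin{gather}
e_z(s)=-\frac1\pi\int_0^\infty e^{-rs}\,\Im\frac1{z+r^\mu e^{i\mu\pi}}\,dr>0,\label{eq:spectral}\\
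\int_0^\infty e^{-ps}e_z(s)\,ds=\frac1{p^\mu+z}\qquad(\Re p\ge0).\label{eq:laplace}
\end{gather}
By \cite[Theorems 1.5 and 1.6]{Podlubny},
\begin{equation}\label{eq:sector}
|E_{\mu,\mu}(-z)|\le C(1+|z|)^{1/\mu}\qquad\text{for }|\arg z|\le\pi-\frac{\mu\pi}2=\frac{\pi}{2\beta}.
\end{equation}
Let $X\subset L^1(0,\infty)$ be the space of finite real linear combinations of the functions $e_\omega$, $\omega\in\Sigma$.

\begin{definition}
A function $w\in L^\infty(J)$ is \emph{null} if
\begin{equation}\label{eq:null}
\int_0^{t_k}f(t_k-t)w(t)\,dt=0\qquad\text{for all }f\in X
\end{equation}
and all $k=1,\dots,n+1$.
\end{definition}

\begin{lemma}\label{lem:null}
Two controls $u,v\in U_r$ are equivalent if and only if $u-v$ is null. If $u_l$ is equivalent to $v$ and $u_l\to v$ weak$^*$, then $\sup_{0<t\le T}\|x(t,u_l)-x(t,v)\|\to0$.
\end{lemma}

\begin{proof}
If the two states agree at $t_1,\dots,t_{k-1}$, then so do the jumps at these instants, and \eqref{eq:mild} gives
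\begin{equation}\label{eq:difference}
x(t,u)-x(t,v)=\sum_{\omega\in\Sigma}b_\omega\int_0^te_\omega(t-s)(u-v)(s)\,ds,\qquad 0<t\le t_k.
\end{equation}
The $b_\omega$ are orthogonal and nonzero, so the first assertion follows by induction on $k$. For $u=u_l$, each integral in \eqref{eq:difference} is bounded by $2/\omega$. It tends to zero uniformly in $t$, because the functions $e_\omega(t-\cdot)\mathbf 1_{(0,t)}$, $t\in J$, form a compact subset of $L^1(J)$. Since $\sum\|b_\omega\|^2<\infty$, the second assertion follows.
\end{proof}

The weak$^*$ topology of $U_r$ is induced by the metric
\[
d(u,v)=\max_{t\in J}\Big|\int_0^t(u-v)\,ds\Big|,
\]
and $U_o$ is dense in $U_r$ \cite{Warga}. By a diagonal argument, $v$ is realizable whenever it is a limit of realizable controls equivalent to it.

\begin{lemma}\label{lem:HB}
Let $Y$ be a subspace of $L^1(J)$, let $w,a\in L^\infty(J)$ with $a\ge0$, and suppose that $|\int_J\Phi w|\le\int_Ja|\Phi|$ for all $\Phi\in Y$. Then there is a measurable $g$ with $|g|\le a$ such that $\int_J\Phi\,(w+g)=0$ for all $\Phi\in Y$.
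\end{lemma}

\begin{proof}
The functional $a\Phi\mapsto\int_J\Phi w$ is well defined and has norm at most one on the subspace $aY$ of $L^1(J)$. By the Hahn--Banach theorem it is represented by some $g_0$ with $|g_0|\le1$. Take $g=-ag_0$.
\end{proof}

\begin{lemma}[Fuchs \cite{Fuchs}]\label{lem:Fuchs}
Let $(a_j)$ be an increasing sequence of positive numbers whose consecutive differences are bounded below by a positive constant, and let $\Psi(r)=\exp(2\sum_{a_j<r}1/a_j)$. If $\int_1^\infty\Psi(r)r^{-2}dr=\infty$, then the functions $e^{-y}y^{a_j}$ span a dense subspace of $L^2(0,\infty)$.
\end{lemma}

Two further classical facts are used \cite{Boas}. The first is the Phragm\'en--Lindel\"of principle: a function analytic in a sector of opening $\pi/\alpha$, continuous on its closure and of order less than $\alpha$, is bounded by its supremum on the boundary. The second is that an entire function of order less than one which decays exponentially along a ray vanishes identically. Indeed, the indicator $h$ of a nonzero entire function of exponential type satisfies $h(\theta)+h(\theta+\pi)\ge0$.

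\section{Rigid relaxed controls}

In this section time is measured backwards from $T$. A function $w\in L^\infty(0,T)$ is said to \emph{annihilate} $X$ if $\int_0^Tf(s)w(s)\,ds=0$ for all $f\in X$. If $u$ and $v$ are equivalent, then
\begin{equation}\label{eq:w}
w(s)=u(T-s)-v(T-s)
\end{equation}
annihilates $X$ by Lemma \ref{lem:null}, and $|w|\le2$.

\begin{theorem}\label{thm:div}
If $H(\Sigma)$ fails, every relaxed control is rigid.
\end{theorem}

\begin{proof}
Let $w$ annihilate $X$. The entire function
\[
F(z)=\int_0^Te_z(s)w(s)\,ds=\sum_{j\ge0}\frac{(-z)^j}{\Gamma(j\mu+\mu)}\int_0^Ts^{j\mu+\mu-1}w(s)\,ds
\]
vanishes on $\Sigma$. By \eqref{eq:sector}, $F(\xi^{1/\beta})(1+\xi)^{-1/(\mu\beta)}$ is bounded and analytic for $\Re\xi>0$. Its zeros $\omega^\beta$ violate the Blaschke condition, so $F\equiv0$. Hence $s^{\mu-1}w(s)$ is orthogonal to all polynomials in $s^\mu$, and $w=0$.
\end{proof}

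The rest of this section uses only the fact that $\Sigma$ is unbounded. Let $w_\pm\ge0$ denote the positive and negative parts of $w$.

\begin{lemma}\label{lem:moments}
Let $w$ annihilate $X$, and suppose that one of the following holds.
\begin{enumerate}[\rm(i)]
\item $w$ vanishes near $s=0$.
\item $1/\mu$ is an integer and $\int_0^Tw_+(s)s^{-a}ds<\infty$ for all $a>0$.
\end{enumerate}
Then, for every integer $j\ge1$ with $j\mu\notin\mathbb Z$,
\begin{equation}\label{eq:moments}
\int_0^Tw_-(s)s^{-1-j\mu}ds=\int_0^Tw_+(s)s^{-1-j\mu}ds<\infty .
\end{equation}
\end{lemma}

\begin{proof}
Put $h_\pm(r)=\int_0^Te^{-rs}w_\pm(s)\,ds$ and $\zeta=r^\mu e^{i\mu\pi}$. By Tonelli's theorem,
\[
\int_0^\infty h_\pm(r)r^{a}dr=\Gamma(a+1)\int_0^Tw_\pm(s)s^{-1-a}ds\qquad(a>0).
\]
So all these moments of $h_+$ are finite, and \eqref{eq:moments} says that $h_+$ and $h_-$ have the same moment of order $j\mu$. By \eqref{eq:spectral}, for $z\in\Sigma$ the two integrals $\int_0^\infty h_\pm\Im\frac1{z+\zeta}\,dr$ converge absolutely and are equal.

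Let $j\mu\notin\mathbb Z$, and assume the assertion for all smaller admissible indices. For $z\in\Sigma$ define
\[
k_z(r)=\Im\frac{z\zeta^j}{z+\zeta}=(-1)^jz^{j+1}\Big(\Im\frac1{z+\zeta}-\sum_{l=0}^{j-1}\frac{(-1)^lr^{l\mu}\sin l\mu\pi}{z^{l+1}}\Big).
\]
The terms with $l\mu\in\mathbb Z$ vanish, so the induction hypothesis gives
\begin{equation}\label{eq:kz}
\int_0^\infty h_-k_z\,dr=\int_0^\infty h_+k_z\,dr,
\end{equation}
with absolutely convergent integrals. Since $|z+\zeta|\ge z\sin\mu\pi$, one has $|k_z(r)|\le r^{j\mu}/\sin\mu\pi$. Also $k_z(r)\to r^{j\mu}\sin j\mu\pi$ as $z\to\infty$. Therefore \eqref{eq:moments} follows from \eqref{eq:kz} by dominated convergence, once $\int_0^\infty h_-r^{j\mu}dr$ is known to be finite.

In case (i) this is clear. In case (ii) write
\[
k_z(r)=r^{j\mu}\,\frac{z^2\sin j\mu\pi+zr^\mu\sin(j-1)\mu\pi}{|z+\zeta|^2}.
\]
As $1/\mu$ is an integer, no integer lies strictly between $(j-1)\mu$ and $j\mu$. The two sines therefore do not have opposite signs, and $k_z/\sin j\mu\pi\ge0$. Fatou's lemma and \eqref{eq:kz} now give $\int_0^\infty h_-r^{j\mu}dr\le\int_0^\infty h_+r^{j\mu}dr<\infty$.
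\end{proof}

For an integer $q\ge2$ put
\[
\gamma_q=\frac1{2(q-1)}.
\]

\begin{theorem}\label{thm:flat}
Let $\mu=1/q$ with an integer $q\ge2$. Suppose that $v\in U_r$ satisfies
\[
1-v(t)\le C\exp\big(-c\,(T-t)^{-\gamma_q}\big)
\]
for some $c,C>0$ and almost all $t$ near $T$. Then $v$ is rigid. In particular, every relaxed control equal to $1$ near $T$ is rigid.
\end{theorem}

\begin{proof}
Write $\gamma=\gamma_q$. Let $u\in U_r$ be equivalent to $v$ and define $w$ by \eqref{eq:w}. Since $u\le1$, one has $w_+(s)\le C\exp(-cs^{-\gamma})$ on $(0,T)$. By Lemma \ref{lem:moments}, \eqref{eq:moments} holds whenever $q\nmid j$.

\textbf{Step 1:} \emph{The negative part is also small near $0$.} Given $a\ge0$, choose $j$ with $q\nmid j$ and $a\le j\mu\le a+1$. With $T_1=\max\{1,T\}$,
\[
\int_0^T|w|s^{-a}ds\le T_1^2\int_0^T|w|s^{-1-j\mu}ds=2T_1^2\int_0^Tw_+s^{-1-j\mu}ds\le2T_1^3\int_0^Tw_+s^{-a-2}ds .
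\]
Take $a=l\gamma$, multiply by $(c/2)^l/l!$ and sum over $l\ge0$. This gives
\begin{equation}\label{eq:expint}
\int_0^T|w(s)|\exp\big(\tfrac c2s^{-\gamma}\big)\,ds<\infty .
\end{equation}

\textbf{Step 2:} \emph{The moments determine $w$.} Substitute $y=\frac c8s^{-\gamma}$. Put $G(y)=w(s)e^y/y$ for $y>\frac c8T^{-\gamma}$ and $G(y)=0$ otherwise. By \eqref{eq:expint} and $|w|\le2$, $G\in L^2(0,\infty)$. The relations \eqref{eq:moments} become
\[
\int_0^\infty G(y)e^{-y}y^{a_j}dy=0,\qquad a_j=\frac{j\mu}\gamma=\frac{2(q-1)}q\,j,\quad q\nmid j .
\]
These indices have density $(q-1)/q$, so $2\sum_{a_j<r}1/a_j=\log r+O(1)$. Lemma \ref{lem:Fuchs} gives $G=0$, that is, $u=v$.
\end{proof}

The next theorem shows that at every order some restriction on the behaviour of $v$ near $T$ is needed.

\begin{theorem}\label{thm:lock}
Let $0<\mu<1$, $v_0\in U_r$ and $0<\delta<T$. There is a rigid control that equals $v_0$ on $(0,T-\delta)$ and takes only the values $\pm1$ on $(T-\delta,T)$.
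\end{theorem}

\begin{proof}
\textbf{Step 1:} \emph{$X$ is dense in $L^1(\delta',T)$ for $0<\delta'<T$.} Let $w$ annihilate $X$ and vanish on $(0,\delta')$. By Lemma \ref{lem:moments}(i), $\int_{\delta'}^T ws^{-1-j\mu}ds=0$ whenever $j\mu\notin\mathbb Z$. Of two consecutive integers at least one has this property. M\"untz's theorem in the variable $s^{-\mu}$ gives $w=0$.

\textbf{Step 2:} \emph{Construction.} Let $(\psi_l)_{l\ge1}$ be dense in $L^1(0,T)$ and put $\delta_1=\delta$. Given $\delta_l$, choose $f_l\in X$ and then $0<\delta_{l+1}<\delta_l/2$ such that
\[
\int_{\delta_l}^T|f_l-\psi_l|\,ds<\frac1l,\qquad\int_0^{\delta_{l+1}}|f_l|\,ds<\frac1l .
\]
For $\delta_{l+1}<s\le\delta_l$ let $v(T-s)=1$ if $f_l(s)\ge0$, and $v(T-s)=-1$ otherwise. Let $v=v_0$ on $(0,T-\delta)$.

If $u\in U_r$ is equivalent to $v$ and $w$ is given by \eqref{eq:w}, then $f_lw\le0$ on $(\delta_{l+1},\delta_l)$. From $\int_0^Tf_lw=0$ it follows that $\int_{\delta_l}^Tf_lw\ge-2/l$, and so $\int_{\delta_l}^T\psi_lw\ge-4/l$. Along a subsequence with $\psi_l\to-w$ in $L^1(0,T)$ this yields $-\int_0^Tw^2\ge0$. Hence $u=v$.
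\end{proof}

\begin{remark}\label{rem:classical}
Let $n=0$ and $v_0=0$. The control of Theorem \ref{thm:lock} is then the midpoint of two ordinary controls, so the set $\{x(T,u):u\in U_o\}$ is not convex for any $\mu<1$. The situation is different for $\mu=1$ and $\sum1/\omega<\infty$. By the M\"untz theorem of Borwein and Erd\'elyi \cite{BE}, the exponentials $e^{-\omega s}$ are then incomplete in $L^1(K)$ for every $K\subset J$ of positive measure. Consequently the extreme points of the weak$^*$ compact convex set of controls equivalent to a given $v$ are ordinary controls.
\end{remark}

\section{Realizable relaxed controls}

Throughout this section $H(\Sigma)$ is assumed. Three questions have to be settled.
\begin{enumerate}[(1)]
\item Can the error made by rapid switching be removed during a short time before each $t_k$, using only the room $1-|v|$ left by the control?
\item If there is no such room, can it be created without changing the states at the instants $t_k$?
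\item What follows for the optimal values?
\end{enumerate}
They are answered in turn, after a compactness property of $X$ has been established.

\subsection{Compactness in weighted norms}\label{sec:compact}

An \emph{admissible weight} is a function $\chi$ of one of the following two kinds:
\begin{enumerate}
\item[(W1)] $\chi(s)=\min\{s,1\}$, for any $\mu\in(0,1)$;
\item[(W2)] $\chi(s)=\exp(-s^{-\gamma})$, where $\mu=1/q$ with an integer $q\ge2$ and $0<\gamma<\gamma_q$.
\end{enumerate}
Put $\|f\|_\chi=\int_0^\infty\chi|f|\,ds$ and $\Pi(z)=\prod_{\omega\in\Sigma}(1+z/\omega)$. One has $|1+\xi|\le\exp(C|\xi|^\beta)$ for all $\xi$, and $|1+\xi|\ge\exp(-C|\xi|^\beta)$ for $|\arg\xi|\le\mu\pi$. Hence $\Pi$ is entire and
\begin{equation}\label{eq:Pi}
|\Pi(z)|\le e^{C|z|^\beta}\quad(z\in\mathbb C),\qquad|\Pi(z)|\ge e^{-C|z|^\beta}\quad(|\arg z|\le\mu\pi).
\end{equation}

\begin{lemma}\label{lem:entire}
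Let $\chi$ be admissible. For each $f=\sum a_\omega e_\omega\in X$ there is an entire function $V_f$, constant in case {\rm(W1)}, such that
\[
R_f(z)=\sum_\omega\frac{a_\omega}{z+\omega}-V_f(z^{1/\mu})
\]
vanishes at $0$, the function $Q_f=R_f\Pi$ is entire, and
\begin{equation}\label{eq:Q}
|Q_f(z)|\le C\|f\|_\chi\,e^{C|z|^\beta}\qquad(z\in\mathbb C)
\end{equation}
with $C$ independent of $f$. In case {\rm(W1)}, moreover,
\begin{equation}\label{eq:linear}
|R_f(p^\mu)|\le(2+|p|)\|f\|_\chi\qquad(\Re p\ge0).
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1:} \emph{The sector $|\arg z|\le\mu\pi/2$.} Let $N(s)=1$ in case (W1) and $N(s)=\lceil s^{-\gamma}\rceil$ in case (W2). Define
\[
\tau_s(p)=\sum_{0\le j<N(s)}\frac{(-ps)^j}{j!},\qquad V_f(p)=\int_0^\infty f(s)\tau_s(p)\,ds .
\]
By \eqref{eq:laplace}, for $\Re p\ge0$,
\begin{equation}\label{eq:Rint}
R_f(p^\mu)=\int_0^\infty f(s)\big(e^{-ps}-\tau_s(p)\big)\,ds ,
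\end{equation}
and in particular $R_f(0)=0$. In case (W1), $|e^{-ps}-1|\le(2+|p|)\chi(s)$, which proves \eqref{eq:linear}.

In case (W2) let $\vartheta=\gamma/(1+\gamma)$. The condition $\gamma<\gamma_q$ means that $\vartheta<1/(2q-1)=\mu\beta$. The elementary inequality
\begin{equation}\label{eq:elem}
(ay^{-1/\vartheta})^y\le\exp\big(a^\vartheta/(e\vartheta)\big)\qquad(a\ge0,\ y>0)
\end{equation}
is used twice. If $1\le j<N(s)$, then $s<j^{-1/\gamma}$. Since $j!\ge(j/e)^j$, it follows that for all $p\in\mathbb C$
\[
|\tau_s(p)|\le1+\sum_{j\ge1}2^{-j}(2e|p|j^{-1/\vartheta})^j\le2e^{C|p|^\vartheta}.
\]
So $V_f$ is entire of order at most $\vartheta$, and $V_f(z^{1/\mu})=V_f(z^q)$ is entire of order at most $\vartheta/\mu<\beta$. Now let $\Re p\ge0$. If $s<1$, then $N=N(s)\ge2$, $s\le(N/2)^{-1/\gamma}$ and $1/\chi(s)\le e^N$. Taylor's formula gives
\[
\frac{|e^{-ps}-\tau_s(p)|}{\chi(s)}\le\frac{e^N|ps|^N}{N!}\le\big(e^22^{1/\gamma}|p|N^{-1/\vartheta}\big)^N\le e^{C|p|^\vartheta}.
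\]
For $s\ge1$ the left side is at most $2e$.

In both cases, therefore, $R_f$ is meromorphic in $\mathbb C$, $Q_f$ is entire, and there is $\kappa\in(0,\beta)$ such that
\begin{equation}\label{eq:small}
|R_f(z)|\le C\|f\|_\chi\,e^{C|z|^\kappa}\qquad(|\arg z|\le\mu\pi/2).
\end{equation}
Together with \eqref{eq:Pi}, this proves \eqref{eq:Q} in that sector.

\textbf{Step 2:} \emph{The remaining sector $|\arg(-z)|\le\pi/(2\beta)$.} Here the finite product
\[
B(z)=\prod_{a_\omega\ne0}\frac{1-(-z/\omega)^\beta}{1+(-z/\omega)^\beta}
\]
has modulus at most one and vanishes at the poles of $R_f$. Also $\Re(-z)^\kappa\ge|z|^\kappa\cos\frac{\kappa\pi}{2\beta}$, and the cosine is positive. By \eqref{eq:small}, there is $C'$ independent of $f$ such that $R_f(z)B(z)\exp(-C'(-z)^\kappa)$ is bounded by $C\|f\|_\chi$ on the boundary. This function is analytic and of order less than $\beta$ in the sector. The Phragm\'en--Lindel\"of principle gives
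\[
|R_f(z)B(z)|\le C\|f\|_\chi\,e^{C'|z|^\kappa}.
\]
The function $\psi(\xi)=(1-\xi)(1+\xi^\beta)/(1-\xi^\beta)$ is continuous for $|\arg\xi|\le\pi/(2\beta)$, its singularity at $\xi=1$ being removable. It is $1+O(|\xi|^\beta)$ at the origin and $O(|\xi|)$ at infinity, so $|\psi(\xi)|\le\exp(C|\xi|^\beta)$. Hence
\[
\Big|\frac{\Pi(z)}{B(z)}\Big|=\prod_{a_\omega\ne0}|\psi(-z/\omega)|\prod_{a_\omega=0}|1+z/\omega|\le\exp\Big(C|z|^\beta\sum_{\omega\in\Sigma}\omega^{-\beta}\Big).
\]
The product of the last two estimates gives \eqref{eq:Q}.
\end{proof}

For a function $R$ meromorphic in $\mathbb C$ with poles only on the negative axis, define its \emph{jump} by
\[
\rho(r)=\frac1{2\pi i}\big(R(r^\mu e^{-i\mu\pi})-R(r^\mu e^{i\mu\pi})\big),\qquad r>0 .
\]

\begin{lemma}\label{lem:compact}
Let $\chi$ be admissible.
\begin{enumerate}[\rm(i)]
\item Every sequence $f_l\in X$ with $\|f_l\|_\chi\le1$ has a subsequence along which $Q_{f_l}$ converges locally uniformly to an entire function $Q$. The jump $\rho$ of $R=Q/\Pi$ satisfies
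\begin{equation}\label{eq:rho}
|\rho(r)|\le Cr^\mu\exp(Cr^{\mu\beta}).
\end{equation}
The function $f(s)=\int_0^\infty e^{-rs}\rho(r)\,dr$ is analytic for $\Re s>0$, and along the subsequence $f_l\to f$ in $L^1(\delta,\infty)$ for every $\delta>0$.
\item For every $\delta>0$ there is $C_\delta$ such that $\|f\|_\chi\le C_\delta\int_0^\delta\chi|f|\,ds$ for all $f\in X$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The subsequence exists by \eqref{eq:Q} and Montel's theorem. As $Q_{f_l}(0)=0$, the Schwarz lemma, \eqref{eq:Q} and \eqref{eq:Pi} give
\begin{equation}\label{eq:R}
|R_{f_l}(z)|,\ |R(z)|\le C|z|e^{C|z|^\beta}\qquad(|\arg z|\le\mu\pi).
\end{equation}
Thus \eqref{eq:rho} holds for $\rho$ and, uniformly, for the jumps $\rho_l$ of $R_{f_l}$. Since $\mu\beta<1$, $f$ is analytic for $\Re s>0$. The term $V_{f_l}(z^{1/\mu})$ takes the value $V_{f_l}(-r)$ at both points $z=r^\mu e^{\pm i\mu\pi}$, so it does not contribute to $\rho_l$. By \eqref{eq:spectral}, $f_l(s)=\int_0^\infty e^{-rs}\rho_l(r)\,dr$. By dominated convergence,
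\[
\int_\delta^\infty|f_l-f|\,ds\le\int_0^\infty r^{-1}e^{-\delta r}|\rho_l(r)-\rho(r)|\,dr\to0 .
\]

(ii) Otherwise there are $f_l$ with $\|f_l\|_\chi=1$ and $\int_0^\delta\chi|f_l|\to0$. The limit $f$ given by (i) vanishes on $(0,\delta)$, hence everywhere. Then $\int_\delta^\infty|f_l|\to0$ along the subsequence, which contradicts $\|f_l\|_\chi=1$.
\end{proof}

\subsection{Interpolation of trajectories}

For $0<\delta<\min_k(t_k-t_{k-1})$ the intervals $(t_k-\delta,t_k)$, $k=1,\dots,n+1$, are called \emph{windows}, and their union is denoted by $W(\delta)$.

\begin{theorem}\label{thm:room}
Assume $H(\Sigma)$ and let $\chi$ be an admissible weight. Suppose that $v\in U_r$ and that, for some $c>0$,
\[
1-|v(t)|\ge c\,\chi(t_k-t)
\]
almost everywhere in a left neighbourhood of each of $t_1,\dots,t_{n+1}$. Then $v$ is realizable.
\end{theorem}

With the weights (W2), this shows that under $H(\Sigma)$ the exponent $\gamma_q$ in Theorem \ref{thm:flat} cannot be lowered.

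\begin{proof}
Write $\bar\chi(t)=\chi(t_k-t)$ for $t_{k-1}<t<t_k$.

\textbf{Step 1:} \emph{Let $w_l\in L^\infty(J)$ vanish on $W(\delta)$ and tend to zero weak$^*$. Then there are functions $g_l$ vanishing outside $W(\delta)$ such that $w_l+g_l$ is null and $|g_l|\le\epsilon_l\bar\chi$, where $\epsilon_l\to0$.}

Suppose that $g_l$ has been defined on $(0,t_{k-1})$, with such a bound, so that $w_l+g_l$ satisfies \eqref{eq:null} for the indices less than $k$. Put $g_l=0$ on $(t_{k-1},t_k-\delta)$. The functions $\tilde w_l=(w_l+g_l)\mathbf 1_{(0,t_k-\delta)}$ tend to zero weak$^*$, hence uniformly on compact subsets of $L^1$. By Lemma \ref{lem:compact}, the set of $f\in X$ with $\int_0^\delta\chi|f|\le1$ is relatively compact in $L^1(\delta,\infty)$. So there are $\epsilon_{l,k}\to0$ with
\[
\Big|\int_0^{t_k}f(t_k-t)\tilde w_l(t)\,dt\Big|\le\epsilon_{l,k}\int_{t_k-\delta}^{t_k}\bar\chi(t)|f(t_k-t)|\,dt\qquad(f\in X).
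\]
Lemma \ref{lem:HB} supplies $g_l$ on the $k$th window, with $|g_l|\le\epsilon_{l,k}\bar\chi$, such that \eqref{eq:null} holds for the index $k$. The earlier conditions are not affected, and the claim follows by induction.

\textbf{Step 2:} \emph{Iteration on shrinking windows.} Fix $\epsilon>0$. Choose $\delta_0$ so that $1-|v|\ge c\bar\chi$ on $W(\delta_0)$, and put $\delta_j=2^{-j}\delta_0$ and $v_0=v$. Controls $v_j\in U_r$, $j\ge1$, equivalent to $v$, will be constructed so that
\begin{gather*}
|v_j|=1\ \text{ outside }W(\delta_j),\qquad1-|v_j|\ge2^{-j}c\bar\chi\ \text{ on }W(\delta_j),\\
d(v_j,v_{j-1})\le2^{-j}\epsilon .
\end{gather*}
Given $v_{j-1}$, take ordinary controls $u_l\to v_{j-1}$ weak$^*$. Let $w_l=u_l-v_{j-1}$ on the set $\{t\notin W(\delta_j):|v_{j-1}(t)|<1\}$, and $w_l=0$ elsewhere. Apply Step 1 with $\delta=\delta_j$. For large $l$ the function $v_j=v_{j-1}+w_l+g_l$ has all the required properties.

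By construction, $v_{j+1}=v_j$ outside $W(\delta_j)$ for $j\ge1$. Hence $v_j$ converges almost everywhere to an ordinary control $u$. By dominated convergence $u-v$ is null, and $d(u,v)\le\epsilon$.
\end{proof}

\subsection{Orders whose reciprocal is not an integer}

The arithmetic of $\mu$ enters through the next lemma. Its content is that a bounded sequence in $X$ cannot converge to the derivative of a Dirac mass at $s=0$. The Laplace transform of that derivative is $p=z^{1/\mu}$, which is not analytic at $z=0$.

\begin{lemma}\label{lem:nonres}
Let $1/\mu\notin\mathbb N$ and let $\chi$ be the weight {\rm(W1)}. Let $f_l$ be a convergent subsequence as in Lemma \ref{lem:compact}{\rm(i)}, with limits $Q$, $R$ and $\rho$. If $\rho(r)=O(e^{-cr})$ as $r\to\infty$ for some $c>0$, then $R=0$ and
\[
\int_0^\delta sf_l(s)\,ds\to0\qquad\text{for every }\delta>0 .
\]
\end{lemma}

\begin{proof}
The entire function
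\[
H(z)=Q(ze^{-i\mu\pi})\Pi(ze^{i\mu\pi})-Q(ze^{i\mu\pi})\Pi(ze^{-i\mu\pi})
\]
has order at most $\beta<1$, and $H(r^\mu)=2\pi i\rho(r)|\Pi(r^\mu e^{i\mu\pi})|^2$. Thus $H$ decays exponentially along the positive axis. It follows that $H=0$ and $\rho=0$.

The function $G(p)=R(p^\mu)$ is analytic off $(-\infty,0]$, and now has equal boundary values on the two sides of the cut. By Morera's theorem it is entire. By \eqref{eq:R}, $G(0)=0$ and $G$ has order at most $\mu\beta<1$. By \eqref{eq:linear}, the entire function $G(p)/p$ is bounded on the imaginary axis. By the Phragm\'en--Lindel\"of principle it is bounded in both half-planes, so it is a constant $c_1$. Therefore $R(z)=c_1z^{1/\mu}$ for $z>0$. Since $R$ is analytic at $0$ and $1/\mu\notin\mathbb N$, this forces $c_1=0$, and $R=0$.

Let $\mathcal H$ be the Hankel contour made of the unit circle and the two sides of $(-\infty,-1]$. Write $\int_0^\delta sf_l(s)\,ds=\delta\,(I^1f_l)(\delta)-(I^2f_l)(\delta)$, where $I^j$ is $j$-fold integration from $0$. Laplace inversion and \eqref{eq:laplace} give
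\[
\int_0^\delta sf_l(s)\,ds=\frac1{2\pi i}\int_{\mathcal H}e^{p\delta}\Big(\frac\delta p-\frac1{p^2}\Big)\big(R_{f_l}(p^\mu)+V_{f_l}\big)\,dp .
\]
The constant $V_{f_l}$ contributes $V_{f_l}\cdot(\delta-\delta)=0$. The remaining integral tends to zero by \eqref{eq:R} and dominated convergence.
\end{proof}

\begin{theorem}\label{thm:nonres}
Assume $H(\Sigma)$ and $1/\mu\notin\mathbb N$. Let $v\in U_r$. Suppose that there are $\epsilon_0>0$ and signs $\sigma_k\in\{-1,1\}$ such that
\begin{equation}\label{eq:oneside}
\sigma_kv(t)\ge-1+\epsilon_0
\end{equation}
almost everywhere in a left neighbourhood of $t_k$, for $k=1,\dots,n+1$. Then $v$ is realizable.
\end{theorem}

\begin{proof}
If $v\in U_o$ there is nothing to prove. Otherwise let $(t_{k-1},t_k)$ be the first interval in which $|v|<1$ on a set of positive measure. The control will not be changed before $t_{k-1}$. For functions vanishing on $(0,t_{k-1})$, the earlier conditions \eqref{eq:null} hold trivially, and the others keep their form when the origin of time is moved to $t_{k-1}$. It may therefore be assumed that this interval is $(0,t_1)$.

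After decreasing $\epsilon_0$, choose a set $K\subset(0,t_1)$ of positive measure and a small $\delta\in(0,1)$ such that $|v|\le1-\epsilon_0$ on $K$, $K\cap W(\delta)=\emptyset$, and \eqref{eq:oneside} holds on the windows. Let $w_0(t)=\sigma_k(t_k-t)$ on the $k$th window and $w_0=0$ elsewhere. Let $\chi$ be the weight (W1), and let $Y$ be the space of functions
\[
\Phi(t)=\sum_{k:\,t_k>t}f_k(t_k-t),\qquad f_1,\dots,f_{n+1}\in X .
\]
A function is null exactly when it is orthogonal to $Y$.

\textbf{Step 1:} \emph{There is $C_0>0$ such that}
\begin{equation}\label{eq:key}
\Big|\int_J\Phi w_0\,dt\Big|\le\frac12\int_J|\Phi w_0|\,dt+C_0\int_K|\Phi|\,dt\qquad(\Phi\in Y).
\end{equation}
Suppose that $\Phi_l$, built from $f_{1,l},\dots,f_{n+1,l}$, violates \eqref{eq:key} with $C_0=l$. Normalize so that $\sum_k\|f_{k,l}\|_\chi=1$. On the $k$th window,
\begin{equation}\label{eq:split}
\Phi_l(t)=f_{k,l}(t_k-t)+\sum_{j>k}f_{j,l}(t_j-t),\qquad\text{where }t_j-t>\delta\text{ for }j>k .
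\end{equation}
Hence $\int_J\Phi_lw_0$ is bounded, and so $\int_K|\Phi_l|\to0$. Pass to a subsequence along which each $f_{k,l}$ converges as in Lemma \ref{lem:compact}(i), with limit $f_k$ and jump $\rho_k$. Then $\sum_kf_k(t_k-t)=0$ almost everywhere on $K$, and by analyticity for all $t<t_1$. Uniqueness of the Laplace transform gives
\[
\sum_{k=1}^{n+1}e^{-rt_k}\rho_k(r)=0\qquad(r>0).
\]
By \eqref{eq:rho}, $\rho_1$ decays exponentially, so Lemma \ref{lem:nonres} applies to it and $\rho_1=0$. Then $\rho_2$ decays exponentially, and so on. For every $k$ it follows that
\[
\int_\delta^\infty|f_{k,l}|\,ds\to0,\qquad\int_0^\delta sf_{k,l}(s)\,ds\to0 .
\]
By \eqref{eq:split}, $\int_J\Phi_lw_0\to0$, whereas
\[
\int_J|\Phi_lw_0|\,dt=\sum_k\int_0^\delta s|f_{k,l}(s)|\,ds+o(1)\to1 .
\]
This contradicts the choice of $\Phi_l$.

\textbf{Step 2:} \emph{Creation of room.} Apply Lemma \ref{lem:HB} with $a=\frac12|w_0|+C_0\mathbf 1_K$. This gives a null function $w=w_0+g$ that vanishes outside $K\cup W(\delta)$ and satisfies
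\[
|w|\le C_0\ \text{ on }K,\qquad\tfrac12(t_k-t)\le\sigma_kw(t)\le\tfrac32(t_k-t)\ \text{ on the $k$th window}.
\]
Let $0<\theta\le\min\{\epsilon_0/2,\epsilon_0/C_0\}$ and $v_\theta=v-\theta w$. Then $|v_\theta|\le1$ outside the windows. On the $k$th window,
\[
-1+\tfrac\theta2\le\sigma_kv_\theta(t)\le1-\tfrac\theta2(t_k-t).
\]
Thus $v_\theta$ belongs to $U_r$, is equivalent to $v$, and is realizable by Theorem \ref{thm:room}. Letting $\theta\to0$ shows that $v$ is realizable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
A control with left limits at $t_1,\dots,t_{n+1}$ satisfies \eqref{eq:oneside}, so (c) implies (a) by Theorem \ref{thm:nonres}. Clearly (a) implies (b). If (c) fails, take a smooth $v\in U_r$ with $v=0$ near $0$ and $v=1$ near $T$. It is not ordinary, and it is rigid by Theorem \ref{thm:div} or Theorem \ref{thm:flat}. So (b) fails.
\end{proof}

\subsection{Relaxation theorem with point constraints}

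\begin{hypothesis}[$H(L)$]
The functions $\mathcal L(t,x,\pm1)$ are measurable in $t$ and continuous in $x$, and $|\mathcal L(t,x,\pm1)|\le\mathfrak b(t)$ for all $x\in E$, where $\mathfrak b\in L^1(J)$.
\end{hypothesis}

The cost of $v\in U_r$ is
\[
\mathcal J(v)=\int_0^T\Big(\frac{1+v(t)}2\mathcal L(t,x(t,v),1)+\frac{1-v(t)}2\mathcal L(t,x(t,v),-1)\Big)dt .
\]
Given $z_1,\dots,z_{n+1}\in E$, let $m_o$ and $m_r$ be the infima of $\mathcal J$ over the ordinary and the relaxed controls, respectively, that satisfy $x(t_k,v)=z_k$ for all $k$.

\begin{theorem}
Assume $H(\Sigma)$ and $H(L)$. If the constraints are met by some relaxed control $v_0$ to which Theorem \ref{thm:room} or Theorem \ref{thm:nonres} applies, then $m_o=m_r$.
\end{theorem}

\begin{proof}
Let $v\in U_r$ meet the constraints, and put $v_\theta=(1-\theta)v+\theta v_0$ for $0<\theta<1$. By Lemma \ref{lem:null}, $v_\theta$ is equivalent to $v$. Since $1-|v_\theta|\ge\theta(1-|v_0|)$ and $1\pm v_\theta\ge\theta(1\pm v_0)$, the theorem that applies to $v_0$ applies to $v_\theta$. Hence $v$ is realizable.

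Let $u_l\to v$ be ordinary controls equivalent to $v$. By Lemma \ref{lem:null} and $H(L)$, $\mathcal L(\cdot,x(\cdot,u_l),\pm1)\to\mathcal L(\cdot,x(\cdot,v),\pm1)$ in $L^1(J)$. Therefore $\mathcal J(u_l)\to\mathcal J(v)$, and $m_o\le m_r$. The reverse inequality holds because $U_o\subset U_r$.
\end{proof}

\section{Illustration}

Consider the following linear version of the parabolic example in \cite{RS}, with any $0<\mu<1$, $0\le\nu\le1$ and $h\ge0$:
\begin{equation}\label{eq:example}
\left\{
\begin{array}{l}
D_{0+}^{\mu,\nu}x(t,y)=\partial_y^2x(t,y)+y\,u(t),\quad 0<y<\pi,\ t\in(0,1]\setminus\{\frac12\},\\[2pt]
x(t,0)=x(t,\pi)=0,\qquad I_{0+}^{1-\lambda}[x(t,y)]_{t=0}=x_0(y),\\[2pt]
\Delta I_{1/2}^{1-\lambda}x(\frac12,y)=h\,|x(\frac12^-,y)|\big/\big(2+|x(\frac12^-,y)|\big).
\end{array}\right.
\end{equation}
Here $E=L^2(0,\pi)$ and $b(y)=y$. No sine coefficient of $b$ vanishes, so $\Sigma=\{k^2:k\ge1\}$. Since $2\beta>1$, $H(\Sigma)$ holds for every $\mu$.

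\begin{enumerate}[(1)]
\item \emph{A gap at isolated orders.} Let $v(t)=\min\{2t,1\}$. Enlarge the set of control values to $[-1,1]$, and minimize
\[
\int_0^1\big(1-u(t)^2\big)\,dt\quad\text{subject to}\quad x(\tfrac12,u)=x(\tfrac12,v),\quad x(1,u)=x(1,v).
\]
The measure-valued control $\frac{1+v}2\delta_1+\frac{1-v}2\delta_{-1}$ is admissible and has zero cost, so $m_r=0$. If $1/\mu\notin\mathbb N$, Theorem \ref{thm:nonres} provides an admissible control with values $\pm1$. If $1/\mu\in\mathbb N$, Theorem \ref{thm:flat} shows that $v$ is the only admissible control with values in $[-1,1]$, and its cost is $1/3$. Hence
\[
m_o-m_r=\begin{cases}\frac13,&\mu\in\{\frac12,\frac13,\frac14,\ldots\},\\[2pt]0,&\text{for all other }\mu\in(0,1).\end{cases}
\]

\item \emph{The threshold.} Let $\mu=\frac12$ and $v(t)=1-\exp(-(1-t)^{-\gamma})$. This control is realizable for $0<\gamma<\frac12$ by Theorem \ref{thm:room}, and rigid for $\gamma\ge\frac12$ by Theorem \ref{thm:flat}.

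\item \emph{The spectrum.} If $\partial_y^2$ in \eqref{eq:example} is replaced by the spectral power $-(-\partial_y^2)^\alpha$ with $\alpha>0$, then $H(\Sigma)$ holds exactly when $2\alpha+\mu>2$. For the Dirichlet Laplacian on the rectangle $(0,\pi)\times(0,2^{-1/4}\pi)$ with $b=y_1y_2$, the set $\Sigma$ consists of the distinct numbers $j^2+\sqrt2\,k^2$, $j,k\ge1$. As $\beta<1$, the series diverges, and every relaxed control is rigid at every order.
\end{enumerate}

\section{Concluding remarks}

For linear systems satisfying $H(A)$ with a scalar two-valued control, the approximation of trajectories of continuous relaxed controls can be sharpened to interpolation at the impulse instants and the final time under exactly two conditions. One concerns the growth of the excited eigenvalues, and the other the arithmetic of the order. The type $\nu$, the initial value and the jump maps play no role. The rigid controls show that, in the class of \cite{RS}, the approximation theorem cannot in general be made exact, and the equality $m_o=m_r$ does not extend to point constraints. The positive results rely on linearity, and no claim is made for state-dependent nonlinear terms.

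\end{document}
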